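# One Flag per Device or Two: Uniqueness and Hardness of Mean-Field Equilibria in Priority-Driven Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a priority-driven edge server, a task never feels less urgent traffic. We ask whether the offloading equilibrium inherits this hierarchy, so that it can be found one urgency flag at a time. We study the age of information game of Aggarwal et al. in the infinite-population limit, with server speed proportional to the population, and allow identical devices to use different policies. The answer depends on whether two flags share a local processor. If each device carries one flag, the equilibrium loads are unique for any number of flags, and damped best-response iteration with vanishing, non-summable steps converges from every start. If devices may carry two flags, both conclusions fail in the three-flag game, even when every device weights its more urgent stream more heavily. There can be arbitrarily many equilibria. There can also be a unique equilibrium while no run of the iteration converges, where a run uses non-summable steps and one exact best response per device type. When the number of flags $K$ is part of the input, finding a $K^{-12}$-approximate equilibrium for such devices is PPAD-hard.

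## I. Introduction

Multi-access edge computing (MEC) lets power-limited user equipments (UEs) pass tasks to a nearby edge server (ES). In the model of Aggarwal et al. [1], tasks carry red, yellow or green urgency flags. Each UE chooses offloading probabilities and a processor frequency, trading power against age of information (AoI). A mean-field equilibrium (MFE) is then sought by damped fixed-point iteration. Since no task is affected by less urgent ones, one may expect the red load to settle first, then the yellow load, and then the green load.

In this work, we ask when this expectation is correct. It is correct if no local processor serves two flags. Otherwise, influence can travel up the priority order. When green tasks fare badly at the ES, a UE brings them home and makes room by offloading yellow tasks. This makes the ES still worse for green tasks. We show that this loop can destroy uniqueness and convergence, and can encode arbitrary circuits.

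*Related Work:* The papers [1]–[3] compute local equilibria numerically. Existence and uniqueness are left open in [2], for a model with a transmitter and no flags. Convergence is known for a monotone offloading game [4] and for a mean-field AoI routing game without priorities [5]. AoI under preemptive priority was studied in [6], and the independence of randomly fed parallel servers is used in [7]. Our monotonicity proof follows the Spence–Mirrlees single-crossing argument [8]. Cycling of best responses goes back to Shapley [9]. PPAD-hardness is known for congestion games with player-specific costs [10] and for general mean-field games [11]. Those reductions design a network or a reward function, whereas here there is one shared server and a prescribed cost. We reduce from Pure-Circuit [12].

Our contributions are: (1) uniqueness and global convergence for single-flag UEs, without a convexity assumption (Theorem 2); (2) multiplicity and non-convergence with three flags (Theorem 3); and (3) PPAD-hardness with many flags (Theorem 4). All three use a closed form for the limiting AoI of every flag (Theorem 1).

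*Notation:* We write $t_+=\max\{t,0\}$, and $\exp(\nu)$ for an exponential variable of rate $\nu$. A variable used as a subscript of a function denotes a partial derivative.

## II. Problem Formulation

Consider $N$ UEs and an ES of rate $\mu=N$. This is the scaling of [2], in suitable time units. The flags are $1,\dots,K$, with flag 1 the most urgent; [1] has $K=3$.

There are finitely many types $\phi$, with population shares $\alpha_\phi>0$. A type *carries* a nonempty set of flags. For each carried flag $k$, it has a Poisson stream of rate $\lambda_k>0$ and a weight $w_k>0$. It also has a capacitance $\eta>0$ and a frequency limit $f\ge0$. Its weights are *ordered* if $w_j>w_k$ for all carried flags $j<k$.

A policy $\omega=(p,\nu)$ keeps each flag-$k$ task local with probability $p_k$ and runs the processor at rate $\nu\in[0,f]$. Put
$$x_k=\lambda_kp_k,\qquad y_k=\lambda_k-x_k,\qquad h_k=\sum_{j<k}x_j .$$
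All servers are exponential and bufferless. An arrival replaces the task in service unless that task is more urgent, in which case the arrival is lost.

Let $\rho_k$ be the population average of $y_k$, that is, the flag-$k$ load at the ES. Let $\Delta_k$ be the limit of a stream's average AoI as $N\to\infty$ at fixed loads.

**Problem 1 (generic UE).** Given $\rho$, minimize
$$J(\omega;\rho)=\eta\nu^3\Big(1-\prod_k\frac{\nu}{\nu+x_k}\Big)+\sum_kw_k\Delta_k,$$
where $k$ ranges over the carried flags.

This is the cost of [1], with the scalarization parameter absorbed in the weights. Its minimizers are called *best responses*.

A *profile* divides each type among finitely many policies. It is a *$\xi$-MFE* if, at the loads it induces, the average cost of each type is within $\xi$ of that type's minimum. An MFE is a $0$-MFE, and it is *pure* if no type is divided. The MFE loads are the fixed points of
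$$\Psi(\rho)=\sum_\phi\alpha_\phi\operatorname{conv}\{y(\omega):\omega\text{ is a best response of }\phi\text{ to }\rho\}.$$

A *run* is a sequence
$$\rho^{n+1}=(1-\gamma_n)\rho^n+\gamma_n\sum_\phi\alpha_\phi\,y(\omega^n_\phi),\qquad \gamma_n\in(0,1],\quad\sum_n\gamma_n=\infty,$$
where $\omega_\phi^n$ is a best response to $\rho^n$. This is Algorithm 1 of [1], with variable steps and with its inner minimization solved exactly.

## III. Average AoI Computation

Consider a server of rate $\nu$ and a tagged stream of rate $x$. Let $h$ be the rate of more urgent tasks, and let $X\ge x$ be the total rate of tasks with the tagged flag. Generate completions by an independent Poisson clock of rate $\nu$. Each tick empties the server, so the gaps between ticks, together with their contents, are i.i.d.

A gap delivers a tagged task exactly when it has no more urgent arrival and its last arrival with that flag is tagged. Suppose this task arrives $t_1$ after the gap starts and $t_2$ before it ends. The density of this event is $\nu x\,e^{-(\nu+h)t_1-(\nu+h+X)t_2}$. Integrating against $e^{-st_2}$ and $e^{-s(t_1+t_2)}$ gives, respectively,
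$$g_1=\frac{\nu x}{(\nu+h)(\nu+h+X+s)},\qquad g_2=\frac{\nu x}{(\nu+h+s)(\nu+h+X+s)}.$$
The stationary age $A$ is the sum of the time since the last tick, the preceding unsuccessful gaps, and the $t_2$ of the last successful gap. Hence
$$\mathbb E e^{-sA}=\frac{\nu}{\nu+s}\cdot\frac{g_1}{1-\frac{\nu}{\nu+s}+g_2}=\frac{\nu g_1}{s+(\nu+s)g_2}.\tag{1}$$

Define $z_k=1+\rho_1+\dots+\rho_k$, with $z_0=1$. The *congestion* of flag $k$ is $a_k=z_{k-1}z_k$.

**Theorem 1.** *With $x=x_k$, $h=h_k$ and $r=y_k/a_k$,*
$$\Delta_k=\frac1{r+1/Z(r)},\qquad Z(r)=\frac{(\nu+h)(\nu+h+x+r)}{x\nu^2}+\frac{h}{\nu(\nu+h+r)},\tag{2}$$
*where $1/Z=0$ if $x\nu=0$.*

*Proof.* At the local processor $X=x$, and (1) simplifies to $\mathbb Ee^{-sA^L}=1/(1+sZ(s))$. This settles the case $r=0$.

At the ES, substitute $(N,N(z_{k-1}-1),N\rho_k,y_k)$ for $(\nu,h,X,x)$. For $r>0$, (1) tends to $r/(r+s)$, uniformly for complex $s$ near $0$. So the ES age tends to $\exp(r)$ in law and in mean.

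The two ages are independent by Poisson splitting, and the UE's age is their minimum. Therefore
$$\Delta_k=\int_0^\infty\mathbb P(A^L>t)\,e^{-rt}dt=\frac{1-\mathbb Ee^{-rA^L}}{r},\tag{3}$$
which is (2). ∎

Since $1/Z\le\min\{x,\nu\}$, the cost is continuous with values in $(0,\infty]$. Its minimum is finite. Thus $\Psi$ is bounded and upper hemicontinuous, and an MFE exists by Kakutani's theorem.

The limit $\rho$ of a convergent run is an MFE load. Otherwise a hyperplane strictly separates $\rho$ from $\Psi(\rho)$. Every late step then advances in one fixed direction by at least a constant times $\gamma_n$, which is impossible.

For a UE's most urgent stream, (2) becomes
$$G(x,\nu,r)=\frac{x+\nu+r}{(x+r)(\nu+r)}=\int_0^\infty\mathbb E\,e^{-x(t-E)_+-rt}\,dt,\qquad E\sim\exp(\nu).\tag{4}$$
The integral form holds because $A^L$ is then a sum of independent $\exp(x)$ and $\exp(\nu)$ variables.

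## IV. The Mean-Field Game with Single-Flag UEs

A UE facing more congestion adjusts its frequency as well as its routing. We first show that the net effect on offloading has a fixed sign.

**Lemma 1.** *Suppose a single-flag UE has best responses offloading $y$ at congestion $a$ and $y'$ at congestion $a'<a$. Then $y'\ge y$.*

*Proof.* If $f=0$, the UE offloads everything. Otherwise put $P=\eta\nu^3x/(x+\nu)$ and
$$W(x,r)=\min_{0\le\nu\le f}\{P+wG\}.$$
Fix $x>0$. With $D=(x+\nu+r)^2-x\nu$,
$$-G_x=\frac{\nu}{(x+r)^2(\nu+r)},\quad -G_\nu=\frac{x}{(x+r)(\nu+r)^2},\quad -G_r=\frac{D}{(x+r)^2(\nu+r)^2}.$$
The objective is strictly convex in $\nu$ and decreasing near $\nu=0$. Its minimizer is therefore unique and positive, and $W$ is continuously differentiable. The minimizer is nonincreasing in $r$, because $-G_\nu$ decreases in $r$.

At the minimizer $P_\nu\le-wG_\nu$, with equality if $\nu<f$. Also $P_x=P_\nu\,\nu^2/(x(3x+2\nu))$. Put
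$$t=\frac{\nu}{\nu+r},\qquad g=\frac{x+r}{3x+2\nu},$$
and note that $2tg<1$. For $r>0$, the envelope theorem gives
$$\psi(x,r):=\frac{W_x}{rW_r}=\frac{\nu(\nu+r)}{rD}\Big(1-\frac{P_x(x+r)^2(\nu+r)}{w\nu}\Big).\tag{5}$$
The last factor is at least $1-tg>0$. Hence $W$ strictly decreases in both arguments.

*Step 1: $\psi$ strictly decreases in $r$.* On the initial interval of $r$ where $\nu=f$, both factors in (5) decrease. Beyond it, the last factor equals $1-tg$, so
$$\psi=\frac{\nu\,[\,2\nu(x+\nu)/r+3x+\nu\,]}{(3x+2\nu)D}=\frac{t-t^2g}{r\Big(1+\dfrac{x}{\nu+r}+\dfrac{x(x+r)}{(\nu+r)^2}\Big)}.$$
The first form strictly decreases in $r$ at fixed $\nu$. The second increases in $\nu$ at fixed $r$, since $t$ increases, $2tg<1$, and both $g$ and the denominator decrease. The optimal $\nu$ is nonincreasing in $r$, so the claim follows.

*Step 2: comparison.* Suppose $y'<y$, so that $x'=\lambda-y'$ exceeds $x=\lambda-y$. Optimality gives
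$$W(x,y/a)\le W(x',y'/a),\qquad W(x',y'/a')\le W(x,y/a').\tag{6}$$
If $y'=0$, these contradict $W(x,y/a')<W(x,y/a)$.

Otherwise, write the level curves of $W$ through $(x',y'/a)$ and $(x',y'/a')$ as $r=e^{L_1(v)}$ and $r=e^{L_2(v)}$, for $v\in[x,x']$. They exist because $W$ is strictly decreasing and $0<W\le w/r$. They are continuous, also at $v=0$, and $L_1<L_2$.

For $v>0$ we have $dL_i/dv=-\psi(v,e^{L_i})$. By Step 1, $L_2-L_1$ strictly increases, so $(L_2-L_1)(x)<\ln(a/a')$. But (6) says that $L_1(x)\le\ln(y/a)$ and $L_2(x)\ge\ln(y/a')$, a contradiction. ∎

Let $\Lambda$ be the population average of the total arrival rate. Let $\bar J$ bound the optimal costs over all feasible loads.

**Theorem 2.** *Suppose every type carries one flag. Then, for any $K$:*

*(a) The MFE load $\rho^*$ is unique. Its first $k$ coordinates do not depend on the device parameters of types with less urgent flags.*

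*(b) Every run with $\gamma_n\to0$ converges to $\rho^*$.*

*(c) A $\xi$-MFE can be found with $O(\log(2+\Lambda\bar J/\xi))$ best-response computations per type.*

*Proof.* (a) Fix $\rho_1,\dots,\rho_{k-1}$. Then $a_k$ strictly increases in $\rho_k$. By Lemma 1, at most one $\rho_k$ is consistent with the responses of the flag-$k$ types. Induct on $k$.

(b) Suppose the first $k-1$ coordinates converge to those of $\rho^*$, and fix $e>0$. For large $n$, the inequality $\rho_k^n\ge\rho_k^*+e$ implies $a_k^n>a_k^*$. By Lemma 1, the response load is then at most $\rho_k^*$, so $\rho_k^n$ falls by at least $\gamma_ne$. The case $\rho_k^n\le\rho_k^*-e$ is symmetric. The increments vanish and $\sum\gamma_n=\infty$, so $\limsup|\rho^n_k-\rho_k^*|\le e$.

(c) Treat the flags in order. Bisect $[0,\Lambda]$, keeping a response load at least $l$ at the left endpoint $l$ and at most $u$ at the right endpoint $u$. Stop when $u-l\le\xi/\bar J$. Some mixture of the two responses has its load in $[l,u]$.

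On this interval, $a_k$ varies by a factor of at most $1+u-l$. By a change of variable in (3), so does the cost of each policy, and it is monotone in $a_k$. Hence both responses are within $\xi$ of optimal. ∎

## V. The Mean-Field Game with Two-Flag UEs

Multiply a type's rates, weights and frequency limit by $m$, and its capacitance by $m^{-3}$. By (2), its cost as a function of $(p,\nu/f)$ is unchanged, while its offloaded rates are multiplied by $m$. We may therefore give all types equal shares and still attach any positive *multiplier* to each type's contribution to $\rho$.

### A. Two Prototype Devices

Both prototypes have $f=1$ and operate near congestion 4. Each comes with a list of one or two policies that has the following property, for some constant $b>0$.

**(Q)** For every policy $\omega$, some listed policy $\hat\omega$ satisfies $J(\omega)\ge J(\hat\omega)+b|\omega-\hat\omega|^2$.

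In particular, every best response is listed.

Put $C(y)=G(\lambda-y,1,y/a)$. Differentiating the integral in (4) gives $C_{yy}>0$. Direct calculation gives
$$C_y(0)=\frac{a-(\lambda^2+\lambda+1)}{a\lambda^2}.\tag{7}$$

**Lemma 2 (ramp).** *There is a single-flag prototype with an adjustable rate $\lambda$ such that, for $(a,\lambda)$ near $(4,\lambda_0)$, (Q) holds with one listed policy. This policy offloads $R(a,\lambda)_+$, where $R$ is analytic, $R(4,\lambda_0)=0$, and $R_a<0<R_\lambda$.*

*Proof.* Take $w=1$. First let $\eta=0$ and $\lambda^2+\lambda+1=a=4$. By (7), the unique minimizer is $(y,\nu)=(0,1)$. There $J_\nu<0$, $J_y=0$ and $J_{yy}>0$.

Now take nearby parameters and a small $\eta>0$. Outside a small neighborhood of this policy, the cost exceeds the minimum by a constant. Inside it, $J_\nu$ and $J_{yy}$ stay bounded away from zero.

Let $R$ be the root of $J_y=0$ at $\nu=1$ given by the implicit function theorem. Then (Q) holds with $(R_+,1)$, and (7) gives the signs of $R_a$ and $R_\lambda$. Fix $\eta$ and choose $\lambda_0$ with $R(4,\lambda_0)=0$. ∎

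**Lemma 3 (switch).** *For every $\zeta>0$, there is a prototype carrying flags $j<k$, with ordered weights and an adjustable parameter $c$, with the following properties. For $(a_j,a_k,c)$ near $(4,4,c_0)$, (Q) holds with two listed policies,*
$$\mathrm{OFF}:\ (y_j,y_k)=(0,\lambda_k),\qquad \mathrm{ON}:\ (y_j,y_k)=(Y(a_j,c),0),$$
*and*
$$J_{\rm OFF}-J_{\rm ON}=c\,\big(a_k-T(a_j,c)\big).\tag{8}$$
*The functions $T$ and $Y$ are analytic. At $(4,c_0)$ we have $T=4$ and $T_c<0$, and both $\kappa:=T_a$ and $\delta:=\lambda_k/Y$ lie in $(0,\zeta)$.*

*Proof.* Take $\lambda_j=\lambda\in(1,1.3)$, $w_j=1$ and $w_k=c\lambda_k$. Write $a=a_j$, $y=y_j$, $h=\lambda-y$ and $p=p_k$. By (7), $C_y(0)>0$ near $a=4$, so $C$ is increasing.

By (2),
$$w_k\Delta_k=\frac{c}{(1-p)/a_k+p/(x_kZ)},\qquad x_kZ\ge(1+h/\nu)^2\ge(1+h)^2 .$$
Near $\nu=1$, this expression is analytic in all variables, including at $\lambda_k=0$. Moreover,
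$$J\ge J^0:=G(h,\nu,y/a)+\frac{c}{(1-p)/a_k+p/(1+h)^2},\tag{9}$$
with equality when $\nu=1$ and $\lambda_k=\eta=0$.

*Step 1: minimizing $J^0$.* We may take $\nu=1$ and $p\in\{0,1\}$. The minimum is $C(0)+c\min\{a_k,T^0\}$, where
$$T^0(a,c)=\min_{0\le y\le\lambda}\Big\{\frac{C(y)-C(0)}c+(1+\lambda-y)^2\Big\}.$$
As $c$ goes from $0$ to $\infty$, $T^0(4,c)$ goes continuously from $(1+\lambda)^2>4$ to $1$. Choose $c_0$ with $T^0(4,c_0)=4$. The unique minimizer $y_0$ is then positive, and $(1+\lambda-y_0)^2<4$.

Convexity and optimality give
$$C(y_0)-C(0)\le y_0C_y(y_0)\le2c_0y_0(1+\lambda-y_0).$$
Substituting into $T^0=4$ yields $y_0^2\le(1+\lambda)^2-4$.

As $\lambda\downarrow1$, the minimizer is therefore interior and tends to $0$. Its first-order condition and (7) give $c_0\to1/16$. By the envelope theorem, $T^0_c<0$, and $T^0_a=y_0|G_r|/(16c_0)$ is positive and tends to $0$. Fix $\lambda$ close enough to 1 that $y_0<\lambda$ and $T_a^0<\zeta$.

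*Step 2: nondegeneracy.* At $(a,a_k,c)=(4,4,c_0)$, the function $J^0$ has exactly two minimizers $(y,p,\nu)$, namely $(0,0,1)$ and $(y_0,1,1)$. Indeed, a minimizer with $0<p<1$ would need $h=1$, and would cost $C(\lambda-1)+4c_0>C(0)+4c_0$.

When $\lambda_k=\eta=0$, the derivatives of $J$ satisfy:

- $J_y>0$, $J_p>0$ and $J_\nu<0$ at the first point;
- $J_y=0$, $J_{yy}>0$, $J_p<0$ and $J_\nu<0$ at the second point.

*Step 3: perturbation.* Take small $\lambda_k,\eta>0$ and nearby $(a,a_k,c)$. By (9) and compactness, policies outside small neighborhoods of the two points cost a constant more than either point. Inside these neighborhoods, the strict inequalities persist.

The first local minimizer thus remains $(0,0,1)$. The second becomes $(Y,1,1)$, with $Y$ analytic by the implicit function theorem. The same inequalities give (Q).

The ON cost does not involve $a_k$, and the OFF cost is a constant plus $ca_k$. This gives (8), with $T\to T^0$ in $C^1$ as $\lambda_k,\eta\to0$. Fix these two parameters small enough that $w_k<1$ and $\kappa,\delta<\zeta$, and readjust $c_0$ so that $T(4,c_0)=4$. ∎

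### B. Assembling a Population

Let flag 1 be carried only by a single-flag *background* type with $f=0$ and $w_1=\lambda_1$, scaled so that full offloading gives $\rho_1=1$. For a small $\varepsilon>0$, write
$$z_k=2+\tfrac{\varepsilon}{2}U_k,\qquad u_k=U_k-U_{k-1},\qquad s_k=U_{k-1}+U_k .$$
For $k\ge2$ we then have $\rho_k=\varepsilon u_k/2$ and
$$a_k=4+\varepsilon s_k+\tfrac{\varepsilon^2}{4}U_{k-1}U_k.\tag{10}$$

We add two kinds of types, called *units*. In their definitions, $Y$ and the derivatives of $R$ and $T$ are evaluated at the base points.

- **Ramp$(k,A,\theta)$**, with $A,\theta>0$, has $\lambda=\lambda_0+\varepsilon\theta|R_a|/R_\lambda$ and multiplier $A/(2|R_a|)$. Its *nominal contribution* to $u_k$ is $A(\theta-s_k)_+$.
- **Switch$(j,k,m,\tau)$**, with $m>0$, has $c=c_0+\varepsilon\tau/T_c$ and multiplier $\varepsilon m/(2Y)$. Its *margin* is $\sigma=s_k-\kappa s_j-\tau$. With a share $\pi$ playing ON, its nominal contributions are $m\pi$ to $u_j$ and $m\delta(1-\pi)$ to $u_k$.

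**Lemma 4.** *Fix finitely many prototypes and an upper bound on $A$ and $m$. Suppose at most two units carry each flag. Let $M\ge K$ bound all $\theta$ and $|\tau|$, and let $\varepsilon M^2$ be sufficiently small. In every $\xi$-MFE with $\xi\le\varepsilon^4$, we have $U_1=O(\varepsilon^3)$, and the switches have shares $\pi\in[0,1]$ such that:*

*(i) each $u_k$ is within $O(\varepsilon M^2)$ of the sum of its nominal contributions;*

*(ii) for a constant $B$, $\pi=1-O(\varepsilon)$ if $\sigma\ge B\varepsilon M^2$, and $\pi=O(\varepsilon)$ if $\sigma\le-B\varepsilon M^2$.*

*The constants depend only on the fixed data.*

*Proof.* A background UE that keeps a fraction $p$ local loses at least $p$ in cost. Hence $1-\xi\le\rho_1\le1$, which bounds $U_1$.

Next we show that $U_k=O(M)$. A switch contributes $O(1)$ under any policy. Consider a ramp on flag $k$. If $s_k\le\theta+1$, then $U_k\le M+2$.

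If $s_k>\theta+1$, then $a_k\ge\hat a:=4+\varepsilon(\theta+\frac12)$. At congestion $\hat a$, the listed policy offloads nothing. Raising the congestion leaves its cost unchanged and lowers no other cost, so (Q) still holds. The ramp then contributes $O(\sqrt\xi/\varepsilon)=O(\varepsilon)$.

Thus $U_k\le\max\{M+2,\,U_{k-1}+O(1)\}$, and $U_k=O(M)$.

All units now operate where Lemmas 2 and 3 apply. Replace each policy by a listed policy as in (Q), and let $\pi$ be the resulting ON share. By Cauchy–Schwarz, each contribution changes by $O(\sqrt\xi/\varepsilon)$. Taylor expansion with (10) gives (i), and also
$$(a_k-T)/\varepsilon=\sigma+O(\varepsilon M^2).$$
By (Q), the share assigned to the worse listed policy is at most $\xi/|J_{\rm OFF}-J_{\rm ON}|$. Together with (8), this gives (ii). ∎

### C. Red, Yellow and Green Tasks

Let $K=3$. In an exact MFE we have $U_1=0$, so $s_2=u_2$ and $s_3=2u_2+u_3$. With all other policies fixed, turning on a switch of size 1 raises its own margin by $2-\kappa-\delta$. We use Lemma 3 with $\zeta=1/2$, so that this number is positive.

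**Theorem 3.** *Let $K=3$. Among populations with ordered weights and at most two flags per UE:*

*(a) For every $n$, there is one with at least $n+1$ pure MFEs with distinct loads.*

*(b) There is one with three types and a unique MFE, for which no run converges. The MFE is not pure, and every run is outside a fixed neighborhood of its load infinitely often.*

*Proof.* (a) Use Switch$(2,3,1,\tau_l)$ for $l=1,\dots,n$, with
$$\tau_l=(2-\kappa-\delta)(l-\tfrac12)+\delta n.$$
For $i\in\{0,\dots,n\}$, let exactly the first $i$ switches play ON. The intermediate value theorem gives a consistent load $u_2=i+O(\varepsilon)$, and $u_3=\delta(n-i)$. Switch $l$ has margin $(2-\kappa-\delta)(i-l+\frac12)+O(\varepsilon)$. For small $\varepsilon$, every type is therefore playing a best response.

(b) Use the background type, Switch$(2,3,1,\tau)$ and Ramp$(3,A,3)$, with $A=4/\kappa$.

*Uniqueness.* The nominal equations are $u_2=\pi$ and $s_3=2\pi+\delta(1-\pi)+A(3-s_3)_+$. Their solution has
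$$s_3=\frac{2\pi+\delta(1-\pi)+3A}{1+A}<3 .$$
The margin is thus affine in $\pi$, with slope $(2-\delta)/(1+A)-\kappa<-\kappa/2$. Choose $\tau$ so that it vanishes at $\pi=1/2$.

By Lemma 4, every MFE has $(u_2,u_3,\pi)$ tending to this solution as $\varepsilon\to0$. For small $\varepsilon$, the ramp therefore offloads a positive amount and the switch is indifferent.

Divide the two load equations and the indifference equation by $\varepsilon$. They are then analytic in $(u_2,u_3,\pi,\varepsilon)$, and at $\varepsilon=0$ they form a nonsingular linear system. The implicit function theorem gives exactly one MFE, with load $\rho^*$ and ON share $\pi^*\in(0,1)$.

*Non-convergence.* Put $H(\rho)=a_3-T(a_2,c)$. Near $\rho^*$, let $F^+(\rho)$ and $F^-(\rho)$ be the response loads when the switch plays ON and OFF, respectively. Both are continuous. The vector $d=F^+(\rho^*)-F^-(\rho^*)$ satisfies
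$$d=\tfrac\varepsilon2\big(0,\,1+O(\varepsilon),\,-\delta\big),\qquad \nabla H(\rho^*)\cdot d=\varepsilon\big(2-\kappa-\delta+O(\varepsilon)\big).$$
Fix $\varepsilon$ small enough that the last quantity is positive.

We have $F^+(\rho^*)-\rho^*=(1-\pi^*)d$ and $F^-(\rho^*)-\rho^*=-\pi^*d$. Hence there are a ball $\mathcal B$ about $\rho^*$ and a number $g>0$ such that
$$\pm\nabla H(\rho')\cdot\big(F^\pm(\rho)-\rho\big)\ge g\qquad\text{for all }\rho,\rho'\in\mathcal B.$$

Suppose a run stays in $\mathcal B$ from step $n$ onward. If the switch plays ON at step $n$, then $H(\rho^n)\ge0$. The mean value theorem gives $H(\rho^{n+1})\ge H(\rho^n)+g\gamma_n>0$. So ON is played forever and $H\to\infty$, which is impossible in $\mathcal B$. The OFF case is symmetric.

Finally, a convergent run would have limit $\rho^*$, by Section III. So no run converges. ∎

### D. Many Flags

A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$. Each variable is the output of exactly one gate, and there are two kinds of gates.

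- NOR has two inputs. Its output must be 1 if both inputs are 0, and 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete [12]. By copying variables through trees of PURIFY gates, we may assume that each variable feeds at most one gate input.

The obstacle to encoding a circuit is that each load affects all less urgent flags. We remove it using ramps. A ramp of slope 1 cancels every earlier fluctuation of the cumulative load, and a ramp of slope 3 reverses its sign.

**Theorem 4.** *When $K$ is part of the input, finding a $K^{-12}$-MFE is PPAD-hard, even with ordered weights and at most two flags per UE.*

*Proof.* Fix a switch prototype with $\kappa_1,\delta_1<1$, and put $m_1=\kappa_1/100$. Then fix a second one with $\kappa_2,\delta_2<m_1\delta_1/10$. We first work with the nominal equations.

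*Blocks.* Divide the flags after flag 1 into consecutive blocks, and give block $i$ the base $\beta=5i$. The first flag of each block carries only a ramp with $A=1$ and $\theta=2\beta$. If the preceding cumulative load is $U<\beta$, this flag's equation is $u=(2\beta-2U-u)_+$. Hence $u=\beta-U$, and the cumulative load is reset to $\beta$. Each block below adds less than 4 after its reset, so all resets work.

A *variable block* $v$, with base $\beta_v$, has three further flags.

1. Its *input flag* receives a load $X_v\in[0,2]$ from at most two switches. There $s=2\beta_v+X_v$.
2. The next flag carries only a ramp with $A=3$ and $\theta=2\beta_v+4$. Its load is $3-\frac32X_v$, so the cumulative load becomes $\beta_v+3-X_v/2$.
3. Its *output flag* receives a load $e_v\in[0,2m_1]$ from at most two switches. There $s=2\beta_v+6-X_v+e_v$.

*Wires.* A wire from $v$ to $w$ with threshold $t$ has its own block, with base $\beta'$, placed after all variable blocks. This block has one flag $k$ after its reset. Two switches use $k$ as their less urgent flag:

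| Switch | More urgent flag | Size $m$ | Threshold $\tau$ |
|---|---|---|---|
| prototype 1 | output flag of $v$ | $m_1$ | $2\beta'-\kappa_1(2\beta_v+6-t)$ |
| prototype 2 | input flag of $w$ | $1$ | $2\beta'+m_1\delta_1/2-2\kappa_2\beta_w$ |

Let $\pi_1,\pi_2$ be their ON shares. Then $u_k=m_1\delta_1(1-\pi_1)+\delta_2(1-\pi_2)$ and $s_k=2\beta'+u_k$. The margins are
$$\sigma_1=\kappa_1(X_v-t-e_v)+u_k,\qquad \sigma_2=m_1\delta_1(\tfrac12-\pi_1)+\delta_2(1-\pi_2)-\kappa_2X_w .$$
By the choice of constants,
$$\Big|\frac{\sigma_1}{\kappa_1}-(X_v-t)\Big|\le\frac1{50},\qquad \Big|\frac{\sigma_2}{m_1\delta_1}-\Big(\frac12-\pi_1\Big)\Big|\le\frac15 .$$
The wire adds $\pi_2$ to $X_w$. It therefore adds 1 if $X_v\le t-0.1$, and adds 0 if $X_v\ge t+0.1$.

*Gates.* Read $v$ as 1 if $X_v\le1/5$, as 0 if $X_v\ge4/5$, and as $\bot$ otherwise. For $t\in\{1/3,2/3\}$, a wire whose source has a value in $\{0,1\}$ adds that value to its target.

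For NOR, run a wire with $t=1/3$ from each input to the output.

For PURIFY, run wires with thresholds $1/3$ and $2/3$ from the input to two new variable blocks. From each new block, run a wire with $t=1/3$ to one of the outputs. An input in $\{0,1\}$ is negated twice along each path. For any input, $X_v$ is at distance at least $0.1$ from one of the two thresholds, so one output lies in $\{0,1\}$.

Each variable block has at most two incoming and two outgoing wires, as assumed.

*Accuracy.* The number $K$ is linear in the circuit size, and we may assume it is large. Apply Lemma 4 with $M=O(K)$ and $\varepsilon=K^{-3}$. In any $K^{-12}$-MFE, each nominal equation holds up to $O(1/K)$.

The map $u\mapsto u-A(\text{const}-u)_+$ has slope at least 1, and each block begins with a reset. So the errors remain $O(1/K)$ in every block. All margins used above are bounded away from zero by constants. Hence the decoded assignment satisfies every gate.

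Finally, the freely chosen parameters of the three prototypes can be taken rational. All other prototype constants are then fixed algebraic numbers. Round the adjustable parameters and multipliers to accuracy $\varepsilon^3$. This takes $O(\log K)$ bits each and is absorbed in the errors of Lemma 4. The reduction therefore runs in polynomial time. ∎

## VI. Performance Evaluation

We illustrate the switch with rounded values, which the proofs do not use. Take a yellow rate of $1.05$, $c=0.1$ and congestion 4, and let the green rate and $\eta$ tend to zero.

Under OFF, the yellow AoI is $1.95$. A green task would complete locally with probability $0.238$, against $0.25$ at the ES. Under ON, the UE offloads about 17% of its yellow tasks. The yellow AoI rises to $2.00$, and the local green completion probability rises to $0.285$. The two policies nearly tie, with $T\approx4.00$ and $\kappa\approx0.34$.

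In Theorem 3(b), a shift toward ON first changes the margin at rate $2-\kappa\approx1.66$. Once the green-only UEs have adjusted, the rate is $2/(1+A)-\kappa\approx-0.18$. The positive immediate effect repels the iteration, while the negative eventual effect makes the equilibrium unique.

## VII. Conclusion

In the mean-field limit, the priority order of the ES carries over to the equilibrium when each UE has one flag. The loads are then unique and can be computed flag by flag. Sharing a local processor between two flags is enough to lose this structure, even with ordered weights. With three flags, uniqueness and convergence can fail, and with many flags, approximation to inverse-polynomial accuracy is PPAD-hard.

Our counterexamples use tuned devices, a red background load, and small loads on the other flags, so they do not show how common these failures are. We leave open the case $K=2$ with two-flag UEs, hardness at constant accuracy, and the corresponding questions for finite $N$.
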